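\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\textbf{Proof.} }
\newcommand{\epf}{\hfill$\blacksquare$}

\begin{document}
\title{Coverage Control without Stranded Agents: Almost-Global Convergence to Strict Local Optima for Generic Subanalytic Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies coverage control in environments that contain regions without information. Faghihi et al. proposed an annealed ranking law to keep agents from being stranded in such regions. We show that ranking alone cannot guarantee this. For a convex information area, we determine the worst-case number of stranded agents for each schedule. For two separated areas and an odd number of agents, at least three, every schedule can fail. We then add to the cost one vanishing term, built from a function that is subharmonic where there is no information. Assume that the density is continuous, comparable to a continuous subanalytic function, and nondegenerate, a condition that we prove to be generic. If the added term decays slowly enough, then from almost every initial configuration the agents converge to a strict local minimizer of the Voronoi cost at which every agent covers positive mass. The information area need not be convex or connected. For the same densities, the original law with integrable ranking weights converges from almost every start to a local minimizer, possibly with stranded agents.
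\end{abstract}

\section{Introduction}
In coverage control, a team of agents spreads over an environment so that important points have an agent nearby. Importance is described by a \textit{density function}, and a configuration is rated by a \textit{cost function}, the weighted mean squared distance to the nearest agent. The density may be known in advance or learned from measurements. In applications it often vanishes on large regions. An agent whose Voronoi cell lies in such a region receives no gradient and contributes nothing.

Most convergence results concern Lloyd-type methods. In \cite{cortes}, these are turned into distributed control laws that approach the set of centroidal configurations, and in \cite{schwager} they are extended to unknown densities. In \cite{ejr}, the cells of Lloyd's algorithm are shown not to degenerate when the density is positive almost everywhere on a convex domain. In \cite{pages}, convergence is studied from an initial cost below the optimal cost of $n-1$ agents. In \cite{pcp}, the iterates are proved to converge to a single critical point for subanalytic densities with convex support. A critical point may be a saddle \cite{dfg}. Gradient methods almost always avoid saddles at which the Hessian has a negative eigenvalue \cite{lee}, but this does not exclude stranded agents, since the Hessian vanishes in their directions.

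The closest work is that of Faghihi et al. \cite{source}. There, each agent is attracted by every point of the environment, with a weight that decreases with its distance rank, and the weights are annealed to those of the Voronoi cost. The cost and its gradient are those of the neural gas algorithm \cite{ng}. Theorem 1 of \cite{source} states that the inputs tend to zero, and infers convergence to a locally optimal configuration for any schedule. This inference can fail (Remark \ref{r:saddle}). Moreover, a local minimizer may itself contain stranded agents.

In this paper, we prove a corrected form of that theorem and strengthen its conclusion. The main result, Theorem \ref{t:main}, concerns densities that are regular and nondegenerate (Definitions \ref{d:reg} and \ref{d:nd}), and almost every initial configuration. If the ranking weights are integrable in time, as for the exponential schedules of \cite{source}, the original law converges to a local minimizer. With one slowly vanishing guiding term, the limit is a strict local minimizer and no agent is stranded. We know of no earlier guarantee of this kind for a smooth law without convexity of the support or a bound on the initial cost. Theorem \ref{t:rank} shows that no choice of ranking schedule can replace the guiding term.

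The key step is to show that the flow expands volume in the coordinates of the stranded agents, even when their cells graze the information area. Several ingredients are borrowed. The absence of traps in harmonic fields is Earnshaw's principle, used for path planning in \cite{connolly}. Almost-global convergence is derived from a divergence inequality in \cite{rantzer}. Invariant cones are a standard tool of stable manifold theory. Subanalytic integration was applied to the coverage cost in \cite{pcp}.

Section \ref{s2} fixes the notation, and Section \ref{s3} states the problem. Section \ref{s4} presents the control law and its analysis. Section \ref{s5} compares it with the pure ranking law, and Section \ref{s6} concludes.

\section{Notations and Preliminaries}\label{s2}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\succeq$ for the order on symmetric matrices, $\Delta$ for the Laplacian, and $|E|$ for Lebesgue measure. The Heaviside function is $\kappa$, with $\kappa(0)=0$, and $0^0=1$. The letters $c,C$ denote positive constants.

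``Subanalytic'' means globally subanalytic. This class contains polynomials and analytic functions restricted to compact boxes, and is closed under sums, products, compositions, maxima and minima. ``Definable'' refers to the o-minimal structure $\R_{\mathrm{an,exp}}$, which contains the subanalytic sets. We use the following published facts.
\begin{itemize}
\item[(F1)] If $f(x,q)$ is subanalytic and integrable in $q$ for every $x$, then $\int f(x,q)\dd q$ is definable \cite[Theorem 1.3]{cm}.
\item[(F2)] Derivatives of definable functions are definable. Every point in the closure of a definable set is the limit of a $C^1$ curve of finite length in that set. The boundary of a definable set is null. Projections do not increase dimension, and a definable set with fibers of dimension at most $a$ over a base of dimension $b$ has dimension at most $a+b$ \cite{vdm}.
\item[(F3)] A compact connected metric space has no partition into two or more, but at most countably many, nonempty closed sets (Sierpi\'nski's theorem \cite[Theorem 6.1.27]{eng}).
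\end{itemize}

\section{Problem Formulation}\label{s3}
Let $Q\subset\R^N$ be compact, convex and subanalytic, with nonempty interior. There are $n\ge2$ agents with dynamics $\dot p_i=u_i$. Their configuration is $P=(p_1,\dots,p_n)$, and $\D\subset Q^n$ is the set of configurations with distinct positions. A \textit{density} is a continuous function $\phi:Q\to[0,\infty)$ with $M=\int_Q\phi\dd q>0$. Its support $S$ is the information area. For any number of agents, the cost is
\begin{equation}
H(P)=\frac12\int_Q\min_i\|q-p_i\|^2\phi(q)\dd q .
\end{equation}

\begin{definition}\textbf{(Active and idle agents)}
Let $V_i=\{q\in Q:\|q-p_i\|\le\|q-p_j\|\ \forall j\}$ and $m_i=\int_{V_i}\phi\dd q$. Agent $i$ is \textit{active} at $P$ if $m_i>0$, and \textit{idle} otherwise. It is \textit{stranded} if it is idle at a limit point of the trajectory.
\end{definition}

\begin{definition}\textbf{(Centroidal configuration)}
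A configuration is centroidal if its agents are distinct and active, and $\int_{V_i}(q-p_i)\phi\dd q=0$ for every $i$.
\end{definition}

\begin{definition}\label{d:reg}\textbf{(Regular density)}
A density is regular if $c\phi_0\le\phi\le C\phi_0$ for some subanalytic density $\phi_0$.
\end{definition}

\begin{definition}\label{d:nd}\textbf{(Nondegenerate density)}
A density is nondegenerate if $\nabla^2H$ is invertible at every centroidal configuration of at most $n$ agents.
\end{definition}

The sums of truncated Gaussians used in \cite{source} are regular. Lemma \ref{l:der} shows that the Hessian exists, and Lemma \ref{l:gen} shows that nondegeneracy is generic. Definition \ref{d:nd} asks nothing of configurations with idle agents.

\begin{definition}\textbf{(Ranking function \cite{source})}
The rank $R_i(q,P)$ is the number of agents strictly closer to $q$ than agent $i$. For $\theta\in[0,1)$, let
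\begin{equation}
W_i=\int_Q\theta^{R_i}(q-p_i)\phi(q)\dd q,\qquad M_i=\int_Q\theta^{R_i}\phi(q)\dd q .
\end{equation}
\end{definition}

The law of \cite{source} is $u_i=\epsilon W_i$, with gain $\epsilon>0$ and $\theta(t)=e^{-1/\lambda(t)}$, where $\lambda(t)$ decreases to zero. The choice $\theta\equiv0$ gives gradient descent on $H$.

\begin{remark}\label{r:saddle}
This law does not reach a local minimizer from every start. Take $\phi=1$ on $[-2,2]\times[-1,1]$ and two agents at $(0,\pm y)$; compare \cite{dfg}. By symmetry and Lemma \ref{l:lim}, they converge to $(0,\pm\frac12)$. For small $s$, the line $q_2=sq_1$ cuts $Q$ into halves with centroids $\pm c_s$, where $c_s=(-\frac43s,\frac12-\frac23s^2)$. Hence $H(c_s,-c_s)\le\frac12\int_Q\|q\|^2\dd q-4\|c_s\|^2$, with equality at $s=0$. Since $\|c_s\|^2=\frac14+\frac{10}9s^2+\frac49s^4$, the limit is not a local minimizer.
\end{remark}

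Our objective is therefore convergence, from almost every start, to a local minimizer without idle agents.

\section{Proposed Method}\label{s4}
\begin{definition}\textbf{(Guiding function)}
A guiding function is a function $U\le0$, of class $C^2$ near $Q$, such that $\Delta U>0$ on $Q\setminus S$ and $\nabla U(p)$ lies in the tangent cone of $Q$ at every $p\in\partial Q$.
\end{definition}

Guiding functions always exist. Choose finitely many closed balls, with centers $\mu_l\in Q$ and radii $r_l$, whose intersections with $Q$ lie in $S$. For weights $a_l>0$, set
\begin{equation}\label{e:U}
U(p)=\sum_l a_l\Big(e^{-N\|p-\mu_l\|^2/(2r_l^2)}-1\Big).
\end{equation}
The Laplacian of the $l$-th term has the sign of $\|p-\mu_l\|-r_l$, and its gradient points toward $\mu_l$. For the truncated Gaussians of \cite{source}, one may use the centers, truncation radii and positive coefficients of the density itself.

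Throughout, the schedules $\theta:[0,\infty)\to[0,1)$ and $\sigma:[0,\infty)\to[0,\infty)$ are $C^1$, nonincreasing, and tend to zero. The proposed cost and control law are
\begin{align}
\hat H(t,P)&=\frac12\sum_i\int_Q\theta(t)^{R_i}\|q-p_i\|^2\phi(q)\dd q-\sigma(t)\sum_iU(p_i),\\
u_i&=\epsilon F_i,\qquad F_i=W_i+\sigma(t)\nabla U(p_i).\label{e:law}
\end{align}
The law of \cite{source} is the case $\sigma\equiv0$. Rescaling time changes none of our hypotheses, so we take $\epsilon=1$ in all proofs.

For $i\ne j$, let $\Sigma_{ij}$ be the part of the bisector of $p_i$ and $p_j$ that lies in $Q$. Let $v_{ij}(s)\in\R^{Nn}$ have $i$-th block $s-p_i$, $j$-th block $p_j-s$, and all other blocks zero. For $N=1$, integration over $\Sigma_{ij}$ means evaluation.

\begin{lemma}\label{l:der}
Near $\D$, we have $F=-\nabla_P\hat H$, and $F$ and the masses $m_i$ are $C^1$. Moreover,
\begin{align}
\frac{\partial F}{\partial P}&=\operatorname{diag}\big(\sigma\nabla^2U(p_i)-M_i\mathbf I_N\big)
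+\sum_{i<j}\int_{\Sigma_{ij}}\frac{(1-\theta)\theta^{R_i}}{\|p_i-p_j\|}\,v_{ij}v_{ij}^\T\,\phi\dd s,\label{e:jac}\\
\nabla m_i&=\sum_{j\ne i}\int_{V_i\cap V_j}\frac{v_{ij}}{\|p_i-p_j\|}\,\phi\dd s.\label{e:mass}
\end{align}
\end{lemma}

\pf For almost every $q$, the sum $\sum_i\theta^{R_i}\|q-p_i\|^2$ is a fixed combination of the sorted squared distances. This combination is locally Lipschitz in $P$, uniformly in $q$, and the ranks are locally constant off the bisectors. Dominated convergence gives the gradient formula, as in \cite{ng,source}.

Let $g_{ij}=\frac12(\|q-p_j\|^2-\|q-p_i\|^2)$. Then $\nabla_Pg_{ij}=v_{ij}(q)$, $\|\nabla_qg_{ij}\|=\|p_i-p_j\|$, and almost everywhere
\[
\theta^{R_i}=\prod_{j\ne i}\big(\theta+(1-\theta)\kappa(g_{ij})\big).
\]
In $W_i$, replace $\kappa$ by a smooth monotone function that rises from $0$ to $1$ on $[-\eta,\eta]$. Differentiate, and integrate the term coming from the $j$-th factor over the level sets of $g_{ij}$. The bisector of $p_i,p_j$ meets the interior of $Q$ and differs from the other bisectors involving $p_i$. Thus these bisectors and $\partial Q$ cut it in sets of zero surface measure. By dominated convergence, the derivative at $P'$ tends to the corresponding expression in \eqref{e:jac} as $(\eta,P')\to(0,P)$. The derivatives therefore converge locally uniformly, which proves \eqref{e:jac} and its continuity. The same computation with $\theta=0$ and without the factor $q-p_i$ gives \eqref{e:mass}.\epf

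The dimension count in the next proof follows the idea of \cite{sontag}.

\begin{lemma}\label{l:gen}
Let $\phi_0$ be a subanalytic density and $r=2Nn$. For almost every $(\mu,\alpha)\in Q^r\times(0,1)^r$, the subanalytic density
\begin{equation}\label{e:pert}
\phi_0(q)\Big(1+\sum_{l=1}^r\alpha_le^{-\|q-\mu_l\|^2}\Big)
\end{equation}
is nondegenerate. Also, the positive continuous functions $\pi$ for which $\pi\phi_0$ is nondegenerate form a dense $G_\delta$ set in the uniform topology.
\end{lemma}

\pf Fix $k\le n$. Let $O$ be the open definable set of configurations of $k$ distinct active agents in the interior of $Q$. It does not depend on the multiplier, and it contains all centroidal configurations of $k$ agents. For $x\in O$ and a unit vector $\xi\in\R^{Nk}$, put
\[
L(x,\xi,\mu)=\sum_i\int_{V_i}\xi_i^\T(q-x_i)\,\phi_0(q)\,e^{-\|q-\mu\|^2}\dd q .
\]
As a function of $\mu$, this is the Gaussian convolution of a nonzero integrable function. It is therefore analytic and not identically zero. It is definable for $\mu\in Q$ by (F1). By (F2), the set of $(x,\xi,\mu_1,\dots,\mu_r)$ with $L(x,\xi,\mu_l)=0$ for all $l$ has dimension at most $2Nk-1+r(N-1)<rN$. Its projection to $Q^r$ is null.

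Fix centers outside this projection, and let $H_\alpha$ be the cost for \eqref{e:pert}. The $C^1$ map $(x,\alpha)\mapsto\nabla H_\alpha(x)$ has a surjective derivative in $\alpha$. Its zero set is thus a $C^1$ manifold of dimension $r$. By Sard's theorem, almost every $\alpha$ is a regular value of the projection of this manifold to $\R^r$. For such $\alpha$, $\nabla^2H_\alpha$ is invertible at every zero. This proves the first claim.

Applying it to $\pi\phi_0$, with $\pi$ a positive polynomial, gives density. By \eqref{e:jac}, the absence of degenerate critical points in a compact subset of $O$ is an open condition on $\pi$. Countably many compact sets exhaust $O$.\epf

\subsection{Known Environment}
We first describe the limit points, for any density.

\begin{lemma}\label{l:lim}
For every $P(0)\in\D$, the law \eqref{e:law} has a unique solution, which stays in $\D$ for all $t\ge0$, and $u_i(t)\to0$. At every limit point, no active agent shares its position with another agent, and the active agents form a centroidal configuration.
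\end{lemma}

\pf Each $F_i$ lies in the tangent cone of $Q$ at $p_i$, so $Q^n$ is invariant. Let $o=(p_i+p_j)/2$ and $e=(p_i-p_j)/\|p_i-p_j\|$. Then
\[
e^\T(W_i-W_j)=\int_Q(\theta^{R_i}-\theta^{R_j})\,e^\T(q-o)\,\phi\dd q-\tfrac12(M_i+M_j)\|p_i-p_j\|.
\]
The integrand is nonnegative, and $\theta^{R_i}-\theta^{R_j}\ge1-\theta(0)$ almost everywhere on $V_i$. The slab $|e^\T(q-o)|\le s$ has mass at most $Cs$, so at least half of the mass of $V_i$ lies at distance $m_i/(2C)$ or more from the bisector. Since $\nabla U$ is Lipschitz on $Q$,
\begin{equation}\label{e:sep}
e^\T(F_i-F_j)\ge c\max\{m_i,m_j\}^2-C\|p_i-p_j\| .
\end{equation}
The left side is the derivative of $\|p_i-p_j\|$. Hence there is no collision in finite time, and the solution is global.

Since $\hat H\ge0$ and $\partial_t\hat H\le0$, we have $\int_0^\infty\|F\|^2\dd t<\infty$. Let $P(t_l)\to P^*$ with $t_l\to\infty$. Then $P(t)\to P^*$ uniformly on the intervals $[t_l,t_l+1]$. Suppose that two or more agents share a position at $P^*$ and are active there. On these intervals their total mass tends to a positive limit. By \eqref{e:sep}, the sum of their mutual distances grows at a rate bounded away from zero, which is a contradiction.

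It follows that $F_i(t,P)\to\int_{V_i(P^*)}(q-p_i^*)\phi\dd q$ as $(t,P)\to(\infty,P^*)$. For active agents this is dominated convergence, and for idle agents it follows from $\limsup m_i(P)\le m_i(P^*)=0$. Square integrability forces these limits to vanish. Removing the idle agents changes the other cells only by sets of zero mass, so the active agents are centroidal. As $P^*$ was arbitrary, $F\to0$.\epf

Let $x^*$ be a centroidal configuration indexed by a set $A$ of agents, and let $I$ be the set of remaining agents. Write $P=(x,y)$ accordingly, put $d(q)=\min_{i\in A}\|q-x_i^*\|$, and define
\begin{equation}
Y=\{p\in Q: d(p)>0,\ \|q-p\|\ge d(q)\ \ \forall q\in S\},\qquad Z=\{x^*\}\times Y^I .
\end{equation}
Thus $Y$ consists of the positions at which an additional agent would be idle.

\begin{lemma}\label{l:Z}
(a) The set $Y$ is compact and disjoint from $S$. If $p\in Y$, $q\in Q$ and $\|q-p\|\le d(q)$, then $\phi(q)=0$.

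(b) Let $\phi$ be nondegenerate. For every solution there is one pair $(A,x^*)$ such that every limit point lies in $Z$ and has $A$ as its set of active agents.
\end{lemma}

\pf (a) The centroid $x_i^*$ is the center of a ball, of some radius $r>0$, contained in the convex hull of $V_i(x^*)\cap S$. For $p\in Y$, the inequality $2(p-x_i^*)^\T(q-x_i^*)\le\|p-x_i^*\|^2$ holds on $V_i(x^*)\cap S$, and hence on this ball. So $\|p-x_i^*\|\ge2r$, and $Y$ is closed. Taking $q=p$ in the definition shows that $p\notin S$. If $\|q-p\|\le d(q)$, every point $q'=(1-s)q+sp$ with $0<s\le1$ satisfies $\|q'-p\|<d(q')$. Thus $\phi(q')=0$, and $\phi(q)=0$ by continuity.

(b) The set $\Omega$ of limit points is compact and connected. Label each of its points by its set $A$ of active agents and their configuration $x^*$, which is centroidal by Lemma \ref{l:lim}. For $j\notin A$, the set $\{q\in Q:\|q-p_j\|\le d(q)\}$ is covered by idle cells and has zero mass. Hence $p_j\in Y$.

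Centroidal configurations are isolated, so there are countably many labels. Suppose that points with label $(A,x^*)$ converge to $P\in\Omega$. An agent that is active at $P$ is apart from the others, so its mass is continuous at $P$, and it belongs to $A$. The agents outside $A$ are therefore idle at $P$, and those in $A$ have the same masses as in $x^*$. Thus each label defines a closed subset of $\Omega$. By (F3), only one label occurs.\epf

The next lemma contains the main estimate. A small amount of mass in a cell contracts volume, through the term $-M_i\mathbf I_N$ in \eqref{e:jac}. We show that the boundary terms outweigh it. Put
\[
m=\sum_{j\in I}m_j,\qquad b=\sum_{i\in A,\,j\in I}\int_{V_i\cap V_j}\phi\dd s ,
\]
and denote the blocks of the symmetric matrix $J=\partial F/\partial P$ by $J_{xx},J_{xy},J_{yx},J_{yy}$.

\begin{lemma}\label{l:block}
Let $\phi$ be regular. As $\theta+\sigma+\dist(P,Z)\to0$ with $P\in\D$,
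\begin{equation}\label{e:block}
J_{xx}\to-\nabla^2H(x^*),\qquad J_{xy}\to0,\qquad J_{yy}\succeq-o(1)\mathbf I .
\end{equation}
If $I\neq\emptyset$, there are $c_0,C_0>0$ such that, whenever $\theta+\sigma+\dist(P,Z)$ is small enough,
\begin{equation}\label{e:trace}
\|J_{xy}\|\le C_0(b+\theta),\qquad \tr J_{yy}\ge c_0(b+m+\sigma)-C_0\theta .
\end{equation}
\end{lemma}

\pf By Lemma \ref{l:Z}(a) and compactness, the maximum of $\phi$ on $\bigcup_{j\in I}V_j$ tends to zero as $P\to Z$. In particular, $m\to0$ and $b\to0$. Near $Z$, each agent of $A$ is at distance at least $c$ from all other agents.

In \eqref{e:jac}, the part of $\Sigma_{ij}$ with rank zero is $V_i\cap V_j$, and the rest carries a factor $\theta$. Only pairs in $A\times I$ contribute to $J_{xy}$, which gives its bound. For agents of $A$, the cells and their common faces differ from those of $x$ alone only inside $\bigcup_{j\in I}V_j$, where $\phi$ is uniformly small. This gives the limit of $J_{xx}$. Pairs within $I$ may be arbitrarily close, but they contribute only to $J_{yy}$, and every boundary term is positive semidefinite. Since $\sum_{j\in I}M_j\le m+nM\theta$, we obtain \eqref{e:block}.

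On $\Sigma_{ij}$ we have $\|s-p_j\|\ge\|p_i-p_j\|/2$. Also, $\Delta U\ge c$ near the compact set $Y\subset Q\setminus S$. Taking the trace in \eqref{e:jac} gives
\[
\tr J_{yy}\ge c(b+\sigma)-Nm-C\theta .
\]
It remains to show that, for every $L>0$, we have $b\ge Lm$ near $Z$. Replacing $\phi$ by $\phi_0$ changes $b$ and $m$ by bounded factors, so we may assume for this claim that $\phi$ is subanalytic. Then $m$ is definable by (F1). When \eqref{e:mass} is summed over $I$, the faces between agents of $I$ cancel, so $\|\nabla m\|\le Cb$ near $Z$.

If the claim fails, the definable set $\{P\in\D:\|\nabla m\|<CLm\}$ has a point of $Z$ in its closure. By (F2), a curve of finite length in this set tends to that point. Along the curve, $m>0$ and $\log m$ has bounded variation. This contradicts $m\to0$.\epf

We can now state the main result. Parts (ii) and (iii) use the condition
\begin{equation}\label{e:cond}
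\int_0^\infty\theta(t)\dd t<\infty\qquad\text{or}\qquad\theta(t)=o(\sigma(t)).
\end{equation}

\begin{theorem}\label{t:main}\textbf{(Known environment)}
Let $\phi$ be regular and nondegenerate, let $U$ be a guiding function, and let the agents follow \eqref{e:law}. For almost every $P(0)\in\D$, the following hold.
\begin{itemize}
\item[(i)] The agents that are not stranded converge to a strict local minimizer of the cost for their own number of agents.
\item[(ii)] If \eqref{e:cond} holds, then $P(t)$ converges to a local minimizer $P^*$ of $H$.
\item[(iii)] If \eqref{e:cond} holds and $\int_0^\infty\sigma\dd t=\infty$, then no agent is stranded and $\nabla^2H(P^*)$ is positive definite. Moreover, $P^*$ belongs to a finite set that depends only on $\phi$ and $n$.
\end{itemize}
\end{theorem}

\pf By Lemma \ref{l:Z}, each solution approaches one of countably many sets $Z$. It suffices to fix $(A,x^*)$ and to consider the solutions that approach its set $Z$. If $N=1$, we also fix the order of the agents, which the flow preserves.

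Let $E^s$ and $E^u$ be the negative and positive spectral subspaces of $-\nabla^2H(x^*)$, and let $\beta>0$ be the smallest modulus of its eigenvalues. If $E^u=\{0\}$ and $I=\emptyset$, these solutions converge to a strict local minimizer without idle agents. Otherwise, use orthogonal coordinates $P=(z,w)$, where $z$ is the component of $x$ in $E^s$, and $w$ consists of $y$ and the component of $x$ in $E^u$.

\textit{Step 1: An invariant cone.}
Fix $\gamma\in(0,1]$, with $NnC_0\gamma\le c_0$ if $I\ne\emptyset$, and put $\nu=\beta\gamma/(8Nn)$. By Lemma \ref{l:block}, there are $\eta_0,T_0$ such that
\begin{equation}\label{e:dom}
J_{zz}\preceq-\tfrac\beta2\mathbf I,\qquad\|J_{zw}\|\le\nu,\qquad J_{ww}\succeq-\nu\mathbf I
\end{equation}
for $t\ge T_0$ and $P\in\D$ within $\eta_0$ of $Z$. We may also assume that, in this region, the $E^u$ block of $J$ is at least $\frac\beta2\mathbf I$, and \eqref{e:trace} holds if $I\neq\emptyset$.

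Take two points of $\D$ joined by a segment in the open $\eta_0$-neighborhood of $Z$, and denote differences by $\delta$. Integrating \eqref{e:dom} along the segment gives
\begin{equation}\label{e:pair}
\begin{aligned}
\delta z^\T\delta F_z&\le-\tfrac\beta2\|\delta z\|^2+\nu\|\delta z\|\|\delta w\|,\\
\delta w^\T\delta F_w&\ge-\nu\|\delta w\|^2-\nu\|\delta z\|\|\delta w\| .
\end{aligned}
\end{equation}
For $N=1$ the segment contains no collision, since the order is fixed. For $N\ge2$ the collision set has codimension at least two, so we can perturb an endpoint to avoid it and then pass to the limit.

Let $\eta=\gamma\eta_0/6$, and let $T\ge T_0$ be an integer. Let $E$ be the Borel set of states at time $T$, in the interior of $\D$, whose solutions remain within $\eta$ of $Z$ and approach $Z$. The flow from time $0$ to time $T$ maps the interior of $\D$ diffeomorphically onto an open set, so it pulls null sets back to null sets. It therefore suffices to prove the conclusions for almost every point of each such $E$.

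Consider two distinct solutions starting in $E$ with the same $z(T)$. We claim that
\begin{equation}\label{e:cone}
\|\delta z(t)\|<\gamma\|\delta w(t)\|\qquad\text{for all }t\ge T .
\end{equation}
At a first time of equality, $\delta z\neq0$ by uniqueness. Also $\|\delta z\|\le2\eta$ and $\|\delta w\|\le2\eta/\gamma$, so the segment between the solutions is within $5\eta/\gamma<\eta_0$ of $Z$. By \eqref{e:pair},
\[
\frac12\frac{\mathrm d}{\mathrm dt}\big(\|\delta z\|^2-\gamma^2\|\delta w\|^2\big)\le\Big(-\frac\beta2+\frac{3\nu}\gamma\Big)\|\delta z\|^2<0,
\]
which is impossible at such a time. The same computation proves \eqref{e:cone} for nonzero solutions of the linearized equation with $\delta z(T)=0$.

\textit{Step 2: A volume identity.}
Fix $z_0$, and let $E_0=\{w:(z_0,w)\in E\}$. Let $\Phi_t$ be the $C^1$ map that sends $w(T)$ to $w(t)$ when $z(T)=z_0$. By Step 1, $\Phi_t$ is injective on $E_0$. On $E_0$, its derivative $X$ is invertible, and $K=(\partial z(t)/\partial w(T))X^{-1}$ satisfies $\|K\|\le\gamma$. Since $\dot X=(J_{ww}+J_{wz}K)X$, Liouville's formula and a change of variables give, for every Borel set $E'\subset E_0$,
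\begin{equation}\label{e:vol}
\int_{E'}\exp\Big(\int_T^t\tr(J_{ww}+J_{wz}K)\dd\tau\Big)\dd w=|\Phi_t(E')|\le C .
\end{equation}
The bound is independent of $t$ because $Q$ is bounded.

\textit{Step 3: Saddles of the active agents.}
If $E^u\ne\{0\}$, the trace in \eqref{e:vol} is at least $\beta/2-2Nn\nu\ge\beta/4$. Hence $|E_0|=0$, and $E$ is null by Fubini's theorem. This proves (i).

\textit{Step 4: Idle agents.}
Let $E^u=\{0\}$ and $I\ne\emptyset$, so that $z=x$ and $w=y$. By \eqref{e:trace} and the choice of $\gamma$, the trace is at least $c_0(m+\sigma)-C\theta$. Under \eqref{e:cond}, the integral $\int_T^t(c_0\sigma/2-C\theta)\dd\tau$ is bounded below. So there is $c_1>0$, independent of $t$ and $E'$, such that
\begin{equation}\label{e:vol2}
c_1\int_{E'}\exp\Big(\frac{c_0}2\int_T^t(m+\sigma)\dd\tau\Big)\dd w\le|\Phi_t(E')|\le C .
\end{equation}
If $\int^\infty\sigma\dd t=\infty$, then $E$ is null. This proves (ii) for such $\sigma$, and also (iii) apart from its last sentence.

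If $\sigma$ is integrable, then so is $\theta$, by \eqref{e:cond}. Monotone convergence in \eqref{e:vol2} shows that $\int^\infty m\dd t<\infty$ for almost every point of $E_0$. Since $\|\dot y\|\le C(m+\theta+\sigma)$, these solutions converge to a point $(x^*,y^*)\in Z$. The set $S$ is subanalytic, so $Y^I$ is definable and its boundary is null by (F2). Let $O$ be an open set containing this boundary. By \eqref{e:vol2},
\[
|\{w\in E_0:\Phi_t(w)\in O\}|\le|O|/c_1\qquad\text{for all }t\ge T .
\]
By Fatou's lemma, the points with $y^*\in O$ form a set of measure at most $|O|/c_1$, and $|O|$ can be arbitrarily small. Thus, for almost every point, each $y_j^*$ is interior to $Y$.

For such a point, $\|q-y_j^*\|>d(q)$ for all $q\in S$, since in case of equality a small move of $y_j^*$ toward $q$ would leave $Y$. As $S$ is compact, the agents of $I$ are idle throughout a neighborhood of $(x^*,y^*)$. On a small enough neighborhood, $H(x,y)=H(x)\ge H(x^*)$. Fubini's theorem completes the proof of (ii).

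\textit{Step 5: Finiteness.}
Suppose that there are infinitely many centroidal local minimizers with $n$ agents, and take a sequence of distinct ones converging to some $\bar P$. Apply \eqref{e:sep} with $\theta=\sigma=0$ and $F=0$. As in Lemma \ref{l:lim}, the active agents of $\bar P$ are apart from the others and form a centroidal configuration. Not all agents are active, since centroidal configurations are isolated. So $\bar P$ lies in a set $Z$ with $I\ne\emptyset$. Far along the sequence, \eqref{e:trace} gives $\tr J_{yy}\ge c_0m>0$. This contradicts $J=-\nabla^2H\preceq0$.\epf

\begin{remark}
Part (ii) with $\sigma\equiv0$ covers the law of \cite{source} with exponentially or polynomially decaying $\lambda$, as well as gradient descent on $H$. Part (iii) is available for every ranking schedule of \cite{source}, for instance with $\sigma=\sqrt\theta+1/(1+t)$.
\end{remark}

\begin{remark}\label{r:any}
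Stranding can be prevented for any continuous density, at the price of an arbitrarily small change in the cost. Approximate $\phi$ uniformly from below by a polynomial, take the positive part, and apply Lemma \ref{l:gen} with small $\alpha$. The resulting density $\tilde\phi$ is regular, nondegenerate and uniformly close to $\phi$, and it vanishes wherever $\phi$ does. If the law is run with $\tilde\phi$ and schedules as in (iii), then from almost every start all agents are active in the limit for $\tilde\phi$, and hence for $\phi$. Local optimality then refers to $\tilde\phi$.
\end{remark}

\subsection{Unknown Environment}
As in \cite{schwager,source}, let $\phi=\mathcal K^\T a$, where $\mathcal K$ is a known vector of continuous functions and $a$ is unknown. Each agent measures $\phi$ exactly at its own position, and the communication graph is undirected and connected. Up to a fixed time $\tau_w$, agent $i$ accumulates
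\[
\Lambda_i=\int_0^{\tau_w}\mathcal K(p_i)\mathcal K(p_i)^\T\dd t,\qquad\Upsilon_i=\int_0^{\tau_w}\mathcal K(p_i)\phi(p_i)\dd t .
\]
We replace the adaptation law of those papers by a single identification step. Until a fixed time $\tau\ge\tau_w$, all agents run \eqref{e:law} with a common prior density and a guiding function for it. Between $\tau_w$ and $\tau$, they relay the pairs $(\Lambda_i,\Upsilon_i)$ through the network. If $\sum_i\Lambda_i$ is invertible, they switch at time $\tau$ to the estimate $\hat a=(\sum_i\Lambda_i)^{-1}\sum_i\Upsilon_i$ and to a guiding function determined by $\hat a$.

\begin{corollary}\textbf{(Unknown environment)}
Let $\phi$ be regular and nondegenerate. The conclusions of Theorem \ref{t:main} hold for almost every initial configuration for which $\sum_i\Lambda_i$ is invertible.
\end{corollary}

\pf Since $\Upsilon_i=\Lambda_ia$, we have $\hat a=a$. From time $\tau$ on, Theorem \ref{t:main} applies outside a fixed null set of states. The flow of the first phase pulls this set back to a null set.\epf

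\section{Comparison with the Ranking Law}\label{s5}
This section shows what ranking achieves without the guiding term. Let $n_\theta$ be the smallest $k\in\{1,\dots,n-1\}$ with $\int_0^\infty\theta^k\dd t<\infty$, and let $n_\theta=n$ if there is none.

\subsection{Convex and separated information areas}
\begin{theorem}\label{t:rank}\textbf{(Ranking alone)}
Let $\sigma\equiv0$, and fix $Q$, $\epsilon$ and the schedule $\theta$.
\begin{itemize}
\item[(a)] If $S$ is convex, at most $n-n_\theta$ agents are stranded, for every $P(0)\in\D$.
\item[(b)] There are a regular nondegenerate density whose support is a ball, and a nonempty open set of initial configurations, for which exactly $n-n_\theta$ agents are stranded.
\item[(c)] If $n\ge3$ is odd, there are a regular nondegenerate density supported on two balls, and a nonempty open set of initial configurations, for which an agent is stranded.
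\end{itemize}
\end{theorem}

\pf When $M_i>0$, write $W_i=M_i(c_i-p_i)$, where $c_i$ is the centroid of $\theta^{R_i}\phi$. When $M_i=0$, the agent is at rest.

(a) Since $c_i\in S$, the distance $d_i=\dist(p_i,S)$ satisfies $\frac{\mathrm d}{\mathrm dt}d_i^2\le-2M_id_i^2$. Let $k$ be the number of agents with $\int_0^\infty M_i\dd t=\infty$. These agents approach $S$, so they are active at every limit point. We have $k\ge1$ because $\sum_iM_i\ge M$. If $k<n$, then at almost every $q$ one of the other agents has rank at most $k$. The sum of their weights $M_i$ is thus at least $M\theta^k$. Hence $\theta^k$ is integrable, and $k\ge n_\theta$.

(b) Let $S$ be a ball of small radius $\delta$ about an interior point of $Q$, taken as the origin, and let $M\le1$. Lemma \ref{l:gen}, applied to a multiple of $\max\{\delta^2-\|q\|^2,0\}$, provides such a regular nondegenerate density. By (a), we may assume $k=n_\theta<n$. Start $k$ agents in the interior of $S$. They remain in $S$. Start the others with
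\[
\|p_i(0)\|>4\delta\exp\Big(2\int_0^\infty\theta^k\dd t\Big),
\]
which is possible for small $\delta$. While $\|p_i\|>3\delta$, such an agent has rank at least $k$ on $S$, so $\|\dot p_i\|\le2\theta^k\|p_i\|$. Therefore $\|p_i\|\ge4\delta$ for all time, and the agent is stranded.

(c) Let $n=2k+1$. Choose the origin and the unit of length so that $\pm e$ are interior to $Q$ for a unit vector $e$. Put $\rho=(1-\theta(0))/(1+\theta(0))$. Take $\delta<\rho/6$ small, with $\theta(0)(1+\delta)\le1-\delta$. By Lemma \ref{l:gen}, there is a regular nondegenerate density supported on the balls of radius $\delta$ about $\pm e$, whose masses $m_\pm$ satisfy $|m_+-m_-|\le\delta M$.

Let $O_+$, $O_0$ and $O_-$ be the closed $2\delta$-neighborhoods of the segment $[\rho e,e]$, of the origin, and of $[-e,-\rho e]$. Place $k$ agents in each of $O_\pm$ and one in $O_0$. From a point of the ball about $e$, the distances to the agents in $O_+$, $O_0$ and $O_-$ are, respectively,
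\[
\le1-\rho+3\delta,\qquad\in[1-3\delta,1+3\delta],\qquad\ge1+\rho-3\delta .
\]
These ranges are strictly ordered, and the order is reversed on the other ball. The same orders hold for nearby configurations.

The middle agent thus has rank $k$ on all of $S$. Its target $c_i$ is the centroid of $\phi$, which lies in $O_0$. An agent in $O_+$ gives the two balls total weights $a_+\ge\theta^{k-1}m_+$ and $a_-\le\theta^{k+1}m_-\le\theta(0)a_+$. Its target is within $\delta$ of $\frac{a_+-a_-}{a_++a_-}e\in[\rho e,e]$, and so lies in $O_+$. The case of $O_-$ is symmetric. The three sets are convex, so no agent leaves its set, and the middle agent is stranded.\epf

For $\lambda(t)=\lambda_0/\log(t+2)$, we have $n_\theta=\min\{n,\lfloor\lambda_0\rfloor+1\}$. For the exponential schedules of \cite{source}, $n_\theta=1$, so all agents but one can be stranded. Theorem \ref{t:main}(iii) applies to the densities in both (b) and (c).

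\subsection{Discussion}
\subsubsection{Complexity}
The guiding term depends only on the position of the agent itself. With \eqref{e:U}, it requires no integration and no additional communication.

\subsubsection{Convergence rate}
Near the limit in Theorem \ref{t:main}(iii), we have $\frac{\mathrm d}{\mathrm dt}\|P-P^*\|\le-c\|P-P^*\|+C(\theta+\sigma)$ almost everywhere. Hence $\sigma=1/(1+t)$ and $\theta=o(\sigma)$ give $\|P(t)-P^*\|=O(1/t)$ for every $n$. By contrast, pure ranking with $\theta=(t+2)^{-a}$ needs $a\le1/(n-1)$ to exclude stranding, even for convex $S$.

\subsubsection{Limitations and future works}
The optimality obtained here is local, and we give no bound on the time needed to activate all agents. Densities with a continuous symmetry can be degenerate, and are then covered only through Remark \ref{r:any}. We do not know whether \eqref{e:cond} can be removed from Theorem \ref{t:main}(ii). The result for unknown environments assumes exact measurements and sufficiently rich data, and does not treat the adaptation law of \cite{source}.

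\section{Conclusion}\label{s6}
Ranking weights alone do not keep agents out of regions without information, however they are annealed. For regular nondegenerate densities, one slowly vanishing guiding term does: from almost every initial configuration, the agents converge to a strict local minimizer of the Voronoi cost at which all of them are active. The same volume argument shows that, for these densities and integrable weights, the original ranking law reaches a local minimizer from almost every start.

\begin{thebibliography}{99}
\bibitem{cm} R.~Cluckers and D.~J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. \emph{Duke Mathematical Journal}, 156(2):311--348, 2011.
\bibitem{connolly} C.~I. Connolly, J.~B. Burns, and R.~Weiss. Path planning using Laplace's equation. In \emph{IEEE International Conference on Robotics and Automation}, 1990.
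\bibitem{cortes} J.~Cort\'es, S.~Mart\'{\i}nez, T.~Karatas, and F.~Bullo. Coverage control for mobile sensing networks. \emph{IEEE Transactions on Robotics and Automation}, 20(2):243--255, 2004.
\bibitem{vdm} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal}, 84(2):497--540, 1996.
\bibitem{dfg} Q.~Du, V.~Faber, and M.~Gunzburger. Centroidal Voronoi tessellations: Applications and algorithms. \emph{SIAM Review}, 41(4):637--676, 1999.
\bibitem{ejr} M.~Emelianenko, L.~Ju, and A.~Rand. Nondegeneracy and weak global convergence of the Lloyd algorithm in $\R^d$. \emph{SIAM Journal on Numerical Analysis}, 46(3):1423--1441, 2008.
\bibitem{eng} R.~Engelking. \emph{General Topology}. Heldermann, 1989.
\bibitem{source} M.~Faghihi, M.~Yadegar, M.~Bakhtiaridoust, N.~Meskin, J.~Sharifi, and P.~Shi. Distributed optimal coverage control in multi-agent systems: Known and unknown environments. arXiv:2310.13557, 2023.
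\bibitem{lee} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Mathematical Programming}, 176:311--337, 2019.
\bibitem{ng} T.~M. Martinetz, S.~G. Berkovich, and K.~J. Schulten. ``Neural-gas'' network for vector quantization and its application to time-series prediction. \emph{IEEE Transactions on Neural Networks}, 4(4):558--569, 1993.
\bibitem{pages} G.~Pag\`es and J.~Yu. Pointwise convergence of the Lloyd algorithm in higher dimension. arXiv:1401.0192, 2014.
\bibitem{pcp} L.~Portales, E.~Cazelles, and E.~Pauwels. On the sequential convergence of Lloyd's algorithms. arXiv:2405.20744, 2024.
\bibitem{rantzer} A.~Rantzer. A dual to Lyapunov's stability theorem. \emph{Systems \& Control Letters}, 42(3):161--168, 2001.
\bibitem{schwager} M.~Schwager, D.~Rus, and J.-J. Slotine. Decentralized, adaptive coverage control for networked robots. \emph{The International Journal of Robotics Research}, 28(3):357--375, 2009.
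\bibitem{sontag} E.~D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science}, 12:553--583, 2002.
\end{thebibliography}
\end{document}
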